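# The approximability of fair caching with rate control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider caching networks with link capacities, in which cache contents and admitted request rates are chosen together to maximize an α-fair utility. This mixed integer problem was left open by Liu et al., and it is not submodular. For fixed request paths, we determine how well the α-mean of the rates can be approximated in polynomial time, assuming NP ⊄ BPP. Let $L$ be the maximum path length and $\rho$ the overload factor of the network with empty caches. The best ratio is $(1+o(1))\ln L/\ln\ln L$ for $\alpha<1$, $\Theta(\rho^{1/e})$ for $\alpha=1$, and $(1+o(1))e^{-1/(\alpha-1)}\rho$ for $\alpha>1$. For $\alpha=1$, our algorithm obtains a $1-1/e$ fraction of the optimal utility gain on every topology, up to a factor of 8 in the geometric mean of the rates. If contents and rates may be redrawn in each time slot, the best ratio is $(1+o(1))\ln L/\ln\ln L$ for every α. If routing is also optimized in that setting, the best ratio on $n$ nodes is $(\log n)^{\Theta(1)}$, unless NP has randomized quasi-polynomial algorithms. This last lower bound holds even for splittable routing over bidirectional links of unit capacity.

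**Keywords:** Caching network, Fairness, Rate control, Utility maximization, Hardness of approximation

## 1. Introduction

A caching network shares two resources among its users: storage and bandwidth. Fair sharing of bandwidth alone is a convex problem [2,3]. Liu, Li, Ma, Ioannidis and Yeh [1] studied fair sharing of storage alone, with given request rates and no link capacities. They showed that α-fair utilities of the caching gain rate are submodular, which gives a $1-1/e$ approximation.

The two allocations interact, because a cache hit frees upstream bandwidth for other requests. The conclusion of [1] asks for their joint optimization and points out that submodularity no longer applies. It also asks about adding routing decisions. Later work gives additive bounds, comparisons with tightened instances, and heuristics (Section 2). To our knowledge, the approximability of the joint problem was unknown.

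We measure an allocation by the α-mean of the benefits that requests receive. Our contributions are as follows.

- For fixed paths and $\alpha=1$, we recover the $1-1/e$ guarantee on the utility gain over empty caches, up to an additive $\ln 8$ per request. The loss does not depend on the topology, capacities or demands. Some additive loss is unavoidable unless P = NP.
- For fixed paths and every fixed α, we give an algorithm and a matching NP-hardness result. For $\alpha\ne1$ they match up to a factor $1+o(1)$.
- For fixed paths, we find the threshold for stationary randomized strategies. It is the same for all α, including max–min fairness.
- For fixed paths and $\alpha=1$, we show that enlarging caches by a factor of about $\ln\ln\rho$ suffices for a constant ratio, and is necessary unless P = NP.
- For stationary randomized strategies with unrestricted splittable routing, we prove polylogarithmic upper and lower bounds. The lower bound holds with unit bidirectional links.

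**Table 1.** Approximation ratios. In each row, parameters that do not appear are unrestricted. Here $\delta>0$ is arbitrary and $c>0$ is an absolute constant. The last lower bound assumes that NP has no randomized quasi-polynomial algorithms; the others are NP-hardness results.

| Setting | Achievable | Hard |
|---|---|---|
| Fixed paths, $\alpha<1$ | $(1+o(1))\frac{\ln L}{\ln\ln L}$ | $(1-o(1))\frac{\ln L}{\ln\ln L}$ |
| Fixed paths, $\alpha=1$ | $8\rho^{1/e}$ | $(1-\delta)\rho^{1/e}$ |
| Fixed paths, $\alpha>1$ | $(1+o(1))e^{-1/(\alpha-1)}\rho$ | $(1-\delta)e^{-1/(\alpha-1)}\rho$ |
| Fixed paths, randomized strategy | $(1+o(1))\frac{\ln L}{\ln\ln L}$ | $(1-o(1))\frac{\ln L}{\ln\ln L}$ |
| Free routing, randomized strategy | $O(\frac{\log n}{\log\log n})$ | $(\log n)^c$ |

In [1], the optimal placement on a line reverses as α crosses 1. Table 1 shows a computational transition at the same point. Below it, overload is harmless and long paths are the obstacle. Above it, path length is harmless, but the worst-case guarantee is only a constant factor better than leaving caches empty. At $\alpha=1$ the guarantee is both independent of path length and sublinear in the overload.

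Section 2 reviews related work and Section 3 presents the model. Sections 4 and 5 treat deterministic and stationary randomized strategies. Section 6 gives the lower bounds, Section 7 covers extensions, and Section 8 concludes.

## 2. Related work

**Caching Gain Optimization.** Without link capacities, caching gain maximization has a $1-1/e$ approximation [4,5], also with routing decisions [7] and α-fair utilities [1]. We use the network model of [1,4].

**Caching with Link Capacities.** The closest work is by Kamran et al. [6], who optimize admitted rates and probabilistic placements under constraints on mean link loads. Their barrier method has an additive error that grows with the overload of each link. Their convex relaxation is compared with an instance that has tighter constraints. Our deterministic-strategy guarantees also hold against their optimum (Section 7). For joint caching and routing, Liu et al. [8] use randomized rounding, Xie et al. [9] give guarantees in special cases, and Li et al. [10] give a primal–dual heuristic.

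**Rounding.** Our multiplexing rule combines randomized rounding [11], alteration [13] and dependent rounding [14]. Constraint (3d) below is the caching analogue of the strengthened flow constraint in [12]. Given that constraint, a bound of order $\log L/\log\log L$ for throughput follows from standard ideas. The reservation rule, which removes all dependence on $L$ for $\alpha\ge1$, is our main algorithmic contribution. Its analysis uses an integral inequality of Carleman–Knopp type [22].

**Hardness of Approximation.** Our fixed-path reductions use Feige's partition systems [15] and the symmetric constraint systems of [16,17]. Congestion minimization is known to be hard within $\Omega(\log n/\log\log n)$ in directed graphs [20]. In undirected graphs the known lower bound is doubly logarithmic [19]. From the latter work we take the idea of using large girth to exclude detours. The grid gadget that yields a polylogarithmic gap for our problem is, to our knowledge, new.

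## 3. Model

### 3.1. Caching network

The network is a directed graph $(V,E)$ in which link $l$ has capacity $C_l>0$. Node $v$ can cache $c_v\ge0$ items of equal size, and $x_{vi}\in\{0,1\}$ indicates whether it stores item $i$. Designated servers of $i$ have $x_{vi}=1$ permanently, outside their caches.

A request $r\in\mathcal R$ has an item $i$, a demand $d_r>0$, and a simple path $p_1,\dots,p_M$ that ends at a server of $i$. Paths have at most $L$ links. Under placement $X$, the request is served at the first position $k_r(X)$ that stores $i$. Let $P_{rk}$ be the set of links that carry a response from $p_k$ back to $p_1$. A placement $X$ and admitted rates $\lambda$ are *feasible* if

$$\sum_i x_{vi}\le c_v,\qquad 0\le\lambda_r\le d_r,\qquad \sum_{r:\,l\in P_{r,k_r(X)}}\lambda_r\le C_l\tag{1}$$

for all $v,r,l$. For fixed $X$, the feasible rates form a convex set. Rates that are feasible with empty caches are feasible for every $X$.

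### 3.2. Utility function and utility maximization

A response served from position $k$ has value $\theta_{rk}$, where $\theta_{r1}\ge\dots\ge\theta_{rM}\ge0$. The *benefit* of request $r$ is

$$z_r=\epsilon+\theta_{r,k_r(X)}\lambda_r,$$

where $\epsilon\ge0$, and $\epsilon=0$ when $\alpha<1$. Taking $\theta_{rk}$ to be the saved routing cost gives the caching gain rate of [1]. Taking $\theta\equiv1$ and $\epsilon=0$ gives the *throughput case*. Our algorithms for fixed paths cover all $\theta$, and our lower bounds hold in the throughput case.

Let $U(z)=z^{1-\alpha}/(1-\alpha)$, with $U(z)=\ln z$ for $\alpha=1$. The problem is:

$$\text{Maximize } G(X,\lambda)=\sum_{r\in\mathcal R}U(z_r)\quad\text{subject to (1).}\tag{2}$$

Let $G^*$ be the optimum, and $G_0$ the optimum with empty caches. Approximation ratios are at least 1 and refer to the *α-mean* $U^{-1}(G/|\mathcal R|)$. This is the geometric mean of the benefits for $\alpha=1$, and we take it to be their minimum for $\alpha=\infty$.

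For $\alpha\ge1$ we assume that $G_0$ is finite. We let $\rho$ be the least number such that, with empty caches, all requests can simultaneously receive $z_r\ge(\epsilon+\theta_{r1}d_r)/\rho$. In the throughput case, $\rho$ is the largest ratio of offered load to link capacity, or 1 if no link is overloaded.

We treat convex programs as solved exactly. A sufficiently small numerical error is absorbed by the slack in our constants and by the $o(1)$ terms.

### 3.3. A simple example

Take two links of capacity 1 and three requests of demand 1, in the throughput case with $\alpha=1$. Request 0 crosses both links. Request $j\in\{1,2\}$ crosses only link $j$ and has a private cache at its source.

With empty caches the optimal rates are $(1/3,2/3,2/3)$. Caching the item of request 1 gives $(1/2,1,1/2)$, and caching that of request 2 as well gives $(1,1,1)$. The first cache adds $\ln(27/16)$ to the utility and the second adds $\ln4$. So the optimal utility is not submodular in the placement.

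## 4. Deterministic offline strategy

### 4.1. Convex relaxation

Let $\mathcal D$ be the set of nonnegative $(Y,q,f)$ with $y_{vi}\le1$ and $y_{vi}=1$ at designated servers, such that

$$\sum_i y_{vi}\le c_v,\qquad \sum_kq_{rk}=1,\qquad q_{rk}\le y_{rk},\tag{3a}$$

$$f_{rk}\le d_rq_{rk},\tag{3b}$$

$$\sum_{(r,k):\,l\in P_{rk}}f_{rk}\le C_l,\tag{3c}$$

$$\sum_{(r,k)\text{ at }(v,i):\ l\in P_{rk}}f_{rk}\le C_l\,y_{vi}.\tag{3d}$$

Here "$(r,k)$ at $(v,i)$" means that $r$ requests $i$ and its $k$-th node is $v$. In that case we write $y_{rk}=y_{vi}$ and $x_{rk}=x_{vi}$. As in (1), server copies do not count toward $c_v$.

Every random feasible pair $(X,\lambda)$ gives a point of $\mathcal D$. Take $Y=\mathbb E X$, let $q_{rk}$ be the probability that $r$ is served at position $k$, and let $f_{rk}$ be the expected rate served there.

For $q_{rk}>0$, put $z_{rk}=\epsilon+\theta_{rk}f_{rk}/q_{rk}$. We solve:

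$$\text{Maximize } H=\sum_{r,k}q_{rk}U(z_{rk})\quad\text{over }\mathcal D.\tag{4}$$

Each term is the perspective of a concave function, so (4) is a convex program. Its optimum satisfies $H^*\ge G^*$. We use two rules to turn a solution of (4) into feasible rates.

### 4.2. Reservation

For each request and position, reserve the rate

$$a_{rk}=\sum_{j\ge k}f_{rj}.$$

This is all the traffic of $r$ that the relaxation serves from position $k$ or beyond.

To describe the resulting benefit, let $Q_{rk}=q_{r1}+\dots+q_{rk}$. Let $g_r(t)=z_{rk}$ for $t\in(Q_{r,k-1},Q_{rk}]$. Put $h_r(t)=\int_t^1g_r$ for $t\le1$, and $h_r(t)=0$ for $t>1$.

**Lemma 1.** *For every placement $X$, the rates $\lambda_r=a_{r,k_r(X)}$ are feasible. If nodes draw their contents independently with marginals $Y$, the benefit of $r$ under these rates stochastically dominates $h_r(\tau)$, where $\tau$ is exponential with mean 1.*

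**Proof.** See Appendix A. ∎

Reservation thus separates the requests: whatever the caches store, no link is overloaded.

**Algorithm 1.**

1. Solve (4), and choose $\beta\in(0,1)$ and rates $\lambda^0$ that are feasible with empty caches.
2. For any placement $X$, use the rates $\lambda_r=\beta a_{r,k_r(X)}+(1-\beta)\lambda_r^0$.
3. Start from independent caches with marginals $Y$. Fix the nodes one at a time, each time maximizing the expected utility.

Each request involves at most one variable of node $v$. Hence the expected utility is affine in the marginals of $v$ and is computable in polynomial time. Step 3 therefore never decreases it, as in pipage rounding [4].

**Theorem 1.** *For $\alpha=1$, Algorithm 1 finds in deterministic polynomial time a feasible pair with*

$$G-G_0\ \ge\ \Big(1-\frac1e\Big)(G^*-G_0)-|\mathcal R|\ln8.$$

*In particular, its approximation ratio is at most $8\rho^{1/e}$.*

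**Theorem 2.** *For fixed $1<\alpha<\infty$, Algorithm 1 has ratio $(1+o(1))e^{-1/(\alpha-1)}\rho$ as $\rho\to\infty$.*

**Proof.** See Appendix A for both theorems. ∎

### 4.3. Multiplexing

For $\alpha<1$, much of the utility may come from pairs $(r,k)$ with small $q_{rk}$ and high rate. Reservation serves these poorly, so we let them share bandwidth statistically.

Let $b=b(L)$ be the least integer $b\ge4$ with

$$(L+1)\Big(\frac e{b-1}\Big)^{b-1}\le\frac1b.$$

Then $b=(1+o(1))\ln L/\ln\ln L$.

Each node independently draws its contents by dependent rounding [14]. This respects cache sizes, has marginals $Y$, and satisfies $\mathbb E\prod_{i\in A}x_{vi}\le\prod_{i\in A}y_{vi}$ for every set $A$.

Call $(r,k)$ *present* if $x_{rk}=1$. A present pair offers the load $f_{rk}/y_{rk}$ to each link of $P_{rk}$, and also to a fictitious link of capacity $d_r$ that is private to $r$. A present pair is *clear* if none of these links is offered more than $b$ times its capacity in total. Set

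$$\lambda_r=\frac1b\sum_{k:\,(r,k)\text{ clear}}\frac{f_{rk}}{y_{rk}}.\tag{5}$$

**Lemma 2.** *For any point of $\mathcal D$, the rates (5) are always feasible, and $(r,k)$ is clear with probability at least $(1-1/b)y_{rk}$.*

**Theorem 3.** *For fixed $0\le\alpha<1$, a randomized polynomial-time algorithm finds, with high probability, a feasible pair with ratio $(1+o(1))\ln L/\ln\ln L$ as $L\to\infty$.*

**Proof.** See Appendix B for the lemma and the theorem. ∎

The algorithm mixes (5) with a vanishing share of the reserved rates. This mixture avoids losing a further constant factor to duplicate cache hits.

## 5. Stationary randomized strategy

As in [1], suppose now that time is slotted and that utility is applied to expected benefits. A strategy is a distribution over feasible pairs $(X,\lambda)$, so link capacities hold in every slot. Its objective is $\sum_rU(\mathbb E z_r)$.

**Theorem 4.** *For every $\alpha\in[0,\infty]$, one can compute in polynomial time an efficiently samplable strategy with ratio $b(L)+2$. Its caches are independent across nodes, while the optimum may use arbitrary correlations.*

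**Proof.** Maximize the α-mean of the numbers $\epsilon+\sum_k\theta_{rk}f_{rk}$ over $\mathcal D$. This convex program bounds the value of every strategy. Apply (5) to its solution. A clear pair $(r,k)$ has $k\ge k_r(X)$, so Lemma 2 gives

$$\mathbb Ez_r\ge\epsilon+\frac{b-1}{b^2}\sum_k\theta_{rk}f_{rk}\ge\frac1{b+2}\Big(\epsilon+\sum_k\theta_{rk}f_{rk}\Big)$$

for every $r$. The α-mean is monotone and homogeneous, which completes the proof. ∎

## 6. Limits of approximation

**Theorem 5.** *Fix α. In the throughput case with caches of size at most one, it is NP-hard to approximate the optimal α-mean within the following factors.*

1. *For Problem (2) with any fixed $\rho>1$ and $\delta>0$: $(1-\delta)\rho^{1/e}$ if $\alpha=1$, and $(1-\delta)e^{-1/(\alpha-1)}\rho$ if $1<\alpha<\infty$.*
2. *For Problem (2) with $\alpha<1$ and any sufficiently large fixed $L$: $(1-o(1))\ln L/\ln\ln L$.*
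3. *For stationary randomized strategies with $\alpha\in[0,\infty]$ and any sufficiently large fixed $L$: $(1-o(1))\ln L/\ln\ln L$.*

The additive term in Theorem 1 also cannot be dropped, even if $1-1/e$ is replaced by a smaller constant.

**Theorem 6.** *For $\alpha=1$, it is NP-hard to approximate $G^*-G_0$ within any constant factor.*

**Proof.** See Appendix C for both theorems. ∎

## 7. Extensions

**Additional Storage.** Suppose the algorithm may use caches of size $sc_v$, while the optimum keeps the sizes $c_v$.

**Theorem 7.** *For $\alpha=1$ and every integer $s\ge1$, the ratio $11\rho^{\exp(-s)}$ is achievable in polynomial time. For fixed $s$, $\rho>1$ and $\delta>0$, achieving $(1-\delta)\rho^{\exp(-s)}$ is NP-hard.*

**Proof.** See Appendices A and C. ∎

Thus $s=\max\{1,\lceil\ln\ln\rho\rceil\}$ gives ratio 30 on every topology. Any constant ratio requires $s\ge\ln\ln\rho-O(1)$, unless P = NP.

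**Constraints on Mean Loads.** In [6], rates are fixed, caches are independent with marginals $Y$, and only expected link loads are constrained. Such a solution also gives a point of $\mathcal D$, with $f_{rk}=\lambda_rq_{rk}$. Indeed, by independence, $f_{rk}$ is at most $y_{rk}$ times the mean load of $r$ on any link of $P_{rk}$, which gives (3d). In the throughput case this point has $H=\sum_rU(\lambda_r)$. Our proofs compare with $H^*$, so Theorems 1–3 hold against the α-fair optimum of [6] as well.

**Joint Routing.** Now let a request specify only an item, a source node and a demand. Its rate may be split over arbitrary paths from any nodes that store the item. We consider the throughput case and write $n=|V|$.

**Theorem 8.** *With free routing and any $\alpha\in[0,\infty]$, the best stationary randomized strategy can be approximated within $O(\log n/\log\log n)$ in polynomial time. There is an absolute constant $c>0$ such that it cannot be approximated within $(\log n)^c$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. The lower bound holds when every link has capacity 1 in both directions and caches have size at most one.*

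**Proof.** See Appendix D. ∎

For $\alpha=0$, randomization does not change the optimum. The lower bound therefore also applies to plain throughput maximization with a single placement.

## 8. Conclusion

For fixed paths, we have determined the approximability of jointly allocating storage and bandwidth for every degree of fairness. Proportional fairness is exceptional: bandwidth reservation reduces it to a placement problem at a constant cost per request, although the joint problem is not submodular.

With free routing, the exponent of $\log n$ in Theorem 8 remains open. We have also not determined the threshold for a single placement with free routing and $\alpha>0$.

## Appendix A. Proofs for reservation

**Proof of Lemma 1.** By (3a) and (3b), $a_{rk}\le d_r$. The link from $p_{j+1}$ to $p_j$ carries request $r$ only if $k_r>j$. It then carries at most $a_{r,j+1}$, which is exactly the contribution of $r$ to (3c) for that link. So the rates are feasible.

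Since $\theta_{rk}$ is non-increasing in $k$,

$$\epsilon+\theta_{rk}a_{rk}\ge\sum_{j\ge k}q_{rj}z_{rj}=h_r(Q_{r,k-1}).$$

For $t<1$, let $k$ be the first index with $Q_{rk}>t$. The event $Q_{r,k_r-1}>t$ requires a miss at each of the first $k$ nodes. Its probability is at most $\prod_{j\le k}(1-q_{rj})\le e^{-t}$. So $Q_{r,k_r-1}$ is stochastically dominated by $\tau$. As $h_r$ is non-increasing, the lemma follows. ∎

If the marginals are raised to $\min\{1,sy_{vi}\}$, the same proof applies with $\tau$ exponential of rate $s$.

**Lemma 3.** *Let $g$ be a positive step function on $[0,1]$, and let $h(t)=\int_t^1g$. For $s\ge1$, let $F(t)=(1-e^{-st})/(1-e^{-s})$. Then*

$$\int_0^1F'\ln h\ \ge\ \int_0^1\ln g-\kappa,\qquad\kappa=1+\ln(2(e-1)).$$

**Proof.** Put $\Delta(t)=F(t)-t$, so that $\Delta(0)=\Delta(1)=0$. For $s=1$ we have $\Delta''\le-1/(e-1)$, and hence

$$\Delta(t)\ge\frac{t(1-t)}{2(e-1)}.$$

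For $s>1$, $F$ is obtained from the case $s=1$ by composing with a concave map that fixes 0 and 1, so the same bound holds. Therefore $\int_0^1\ln\Delta\ge-2-\ln(2(e-1))$.

Apply $\ln x\le x-1$ to $x=\Delta g/h$ and integrate:

$$\int_0^1(\ln g-\ln h+\ln\Delta)+1\le\int_0^1\frac{\Delta g}h=-\int_0^1\Delta\,(\ln h)'=\int_0^1(F'-1)\ln h.$$

The boundary terms vanish because $\Delta$ and $h$ both tend to zero linearly at $t=1$. Canceling $\int\ln h$ gives the claim. ∎

**Proof of Theorem 1 and the upper bound in Theorem 7.** Let $\lambda^0$ attain $G_0$, with benefits $z_r^0$. Use marginals $\min\{1,sy_{vi}\}$ and $\beta=1-e^{-s}$. Since $H^*$ is finite, each $g_r$ is positive.

By Lemma 1, $z_r$ stochastically dominates $\beta h_r(\tau)+(1-\beta)z_r^0$. Keep the first term when $\tau<1$ and the second otherwise. Lemma 3 gives

$$\begin{aligned}
\mathbb E\ln z_r&\ge\beta\int_0^1F'\ln(\beta h_r)+(1-\beta)\ln\big((1-\beta)z_r^0\big)\\
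&\ge\beta\sum_kq_{rk}\ln z_{rk}+(1-\beta)\ln z_r^0-\Lambda_\beta,
\end{aligned}$$

where $\Lambda_\beta=\beta\kappa-\beta\ln\beta-(1-\beta)\ln(1-\beta)$. Summing over $r$ and applying Step 3 yields

$$G\ge\beta H^*+(1-\beta)G_0-|\mathcal R|\Lambda_\beta.$$

For $s=1$, we have $\Lambda_\beta<2.071<\ln8$. For every $s$, we have $\Lambda_\beta\le\ln(1+e^\kappa)<\ln11$. Finally, the definition of $\rho$ gives $G^*-G_0\le|\mathcal R|\ln\rho$, and the stated ratios follow. ∎

**Proof of Theorem 2.** Let $\nu=\alpha-1$ and $\beta=1/\ln\rho$. Let $\lambda^0$ be the rates in the definition of $\rho$.

Fix $r$ and scale its benefits so that $\epsilon+\theta_{r1}d_r=1$. Then $g_r\le1$ and $z_r^0\ge1/\rho$. Put $B_r=\int_0^1g_r^{-\nu}\ge1$. Jensen's inequality on $[t,1]$ gives

$$h_r(t)^{-\nu}\le B_r(1-t)^{-\nu-1}.$$

Use the reserved rate when $\tau\le1-\beta$, and $\lambda^0$ otherwise. By Lemma 1,

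$$\mathbb Ez_r^{-\nu}\le B_r\beta^{-2\nu-1}+e^{\beta-1}(1-\beta)^{-\nu}\rho^\nu\le(1+o(1))\frac{\rho^\nu}eB_r.$$

This inequality between $\mathbb Ez_r^{-\nu}$ and $B_r$ is invariant under the scaling. Without scaling, $\sum_rB_r=-\nu H^*$. Summing, applying Step 3 and taking $\nu$-th roots proves the theorem. ∎

## Appendix B. Proofs for multiplexing

**Proof of Lemma 2.** The links actually used by $r$ lie in $P_{rk}$ for every clear $(r,k)$. So the load on any real or fictitious link is at most $1/b$ times the load that clear pairs offer to it. The latter is zero or at most $b$ times the capacity. This proves feasibility.

Fix a link and scale its capacity to 1. Index the pairs $(v,i)$ by $j$. The offered load is $\sum_jw_jx_j$, where $0\le w_j\le1$ and $\sum_jw_jy_j\le1$. For a real link this follows from (3c) and (3d), and for a fictitious link from (3a) and (3b).

Fix $j_0$ and put $S=\sum_{j\ne j_0}w_jx_j$. For $t\ge0$, expanding the product and using negative correlation gives

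$$\mathbb E[x_{j_0}e^{tS}]\le y_{j_0}\prod_{j\ne j_0}\big(1+(e^{tw_j}-1)y_j\big)\le y_{j_0}\exp(e^t-1).$$

With $t=\ln(b-1)$, this yields

$$\Pr[S>b-1\mid x_{j_0}=1]\le\Big(\frac e{b-1}\Big)^{b-1}.$$

A union bound over the at most $L+1$ links of $(r,k)$ completes the proof. ∎

**Proof of Theorem 3.** Let $\nu=1-\alpha$ and $\eta=2b^{-\nu/6}$, with $L$ large enough that $\eta<1/2$. Use $1-\eta$ times the rates (5) plus $\eta$ times the reserved rates. This mixture is feasible.

Fix $r$, drop it from the notation, and let $B=\sum_kq_kz_k^\nu$. We may assume $B>0$. Call a position $k$ *heavy* if $z_k^\nu>B/\eta$. The heavy positions have total $q$-mass at most $\eta$.

*Case 1: heavy positions contribute at least $(1-\eta)B$.* For the analysis only, draw independent coins $\xi_k\in\{0,1\}$ with means $q_k/y_k$. The benefit under (5) is at least

$$\frac1b\,\mathbb E_\xi\sum_{k\text{ clear}}\xi_kz_k.$$

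By concavity, its $\nu$-th power is at least $b^{-\nu}\,\mathbb E_\xi\max_{k\text{ clear}}\xi_kz_k^\nu$.

For heavy $k$, consider the event that $k$ is clear, $\xi_k=1$, and no other heavy $j$ has $x_j\xi_j=1$. By Lemma 2 and independence across nodes, it has probability at least $q_k(1-1/b-\eta)$. These events are disjoint, so

$$\mathbb Ez^\nu\ge(1-\eta)^{1+\nu}(1-1/b-\eta)\,b^{-\nu}B.$$

*Case 2: the other positions contribute more than $\eta B$.* Positions with $z_k^\nu<\eta B/2$ contribute at most $\eta B/2$. So the positions with $\eta B/2\le z_k^\nu\le B/\eta$ have $q$-mass at least $\eta^2/2$. It follows that

$$h(t)\ge\frac{\eta^2}4\Big(\frac{\eta B}2\Big)^{1/\nu}\quad\text{for }t\le\frac{\eta^2}4.$$

Since $\Pr[\tau\le\eta^2/4]\ge\eta^2/8$, Lemma 1 gives

$$\mathbb Ez^\nu\ge\eta^\nu\cdot\frac{\eta^2}8\Big(\frac{\eta^2}4\Big)^\nu\frac{\eta B}2\ge\frac{\eta^6B}{64}=b^{-\nu}B.$$

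Summing over requests gives $\mathbb EG\ge\gamma H^*$ with $\gamma=(1-o(1))b^{-\nu}$. Every outcome has $0\le G\le H^*$. Hence $G\ge(1-1/b)\gamma H^*$ with probability at least $\gamma/b$. The best of polynomially many trials proves the theorem. ∎

## Appendix C. Proofs of the fixed-path lower bounds

Notation in Appendices C and D is local. We use the following standard form of label cover.

**Lemma 4.** *Given $0<\delta<1/2$ and a 3SAT instance of size $n_0$, one can construct in time $n_0^{O(\log(1/\delta))}$:*

- *a biregular bipartite graph on $W\cup W'$, with degree at least $1/\delta$ on $W'$;*
- *alphabets $\Sigma,\Gamma$ of size $\delta^{-O(1)}$;*
- *maps $\pi_{vw}:\Sigma\to\Gamma$ on the edges.*

*Under a labeling $\sigma:W\to\Sigma$, say that neighbors $v,v'$ of $w$ agree if $\pi_{vw}(\sigma(v))=\pi_{v'w}(\sigma(v'))$. The construction has these properties.*

- *(Yes) If the instance is satisfiable, there are $|\Sigma|$ labelings under which all neighbors of each $w$ agree. Each pair $(v,a)\in W\times\Sigma$ is used by exactly one of them.*
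- *(No) Otherwise, under every labeling, two independent uniform neighbors of a uniform $w$ agree with probability at most $\delta$.*

**Proof.** It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a fixed positive fraction of edges monochromatic [17].

Let $W$ consist of the $t$-tuples of edges and $W'$ of the $t$-tuples of vertices, adjacent when they are incident in every coordinate. A label properly colors the endpoints of each edge of a tuple, and $\pi_{vw}$ reads off the colors of $w$. Permuting the colors of a proper coloring separately in each coordinate gives the $6^t$ labelings of the Yes case.

In the No case, the parallel repetition theorem [18] bounds the value of this projection game by $2^{-\Omega(t)}$. Labeling each $w$ by the projection from a random neighbor shows that the agreement probability is at most that value. Take $t=O(\log(1/\delta))$ large enough. ∎

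Fix $k\le1/\delta$. A *constraint* $\chi=(w;v_1,\dots,v_k)$ consists of $w\in W'$ and $k$ distinct neighbors of $w$. Write $\pi_j=\pi_{v_jw}$, and let $\mathcal K$ be the set of constraints. Each $v_j$ is uniform on $W$ when $\chi$ is uniform.

A labeling *scatters* $\chi$ if the $k$ values $\pi_j(\sigma(v_j))$ are distinct. In the No case, every labeling scatters all but a $k^2\delta$ fraction of the constraints.

In the networks below, nodes have no cache unless stated otherwise. Each named link has its own two endpoints. Consecutive parts of a path are joined by links whose capacity exceeds the total demand.

**Proof of Theorem 5(1) and the lower bound in Theorem 7.** Create a node with a unit cache for each $(v,a)\in W\times\Sigma$, and create $|\Sigma|$ items. For each item $i$, constraint $\chi$ and function $u:\Gamma\to[k]$, create a request for $i$ with demand 1. Its path visits all nodes $(v_j,a)$ with $u(\pi_j(a))=j$. It then reaches a server over a private link of capacity $1/\rho$. A hit permits rate 1, and a miss permits only $1/\rho$.

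In the Yes case, store item $i$ at the nodes $(v,\sigma_i(v))$, where $\sigma_i$ is the $i$-th labeling. If $\gamma$ is the common projection for $\chi$, then request $(i,\chi,u)$ hits at index $j=u(\gamma)$. So the α-mean is 1.

In the No case, allow caches of size $s$. Let $A_i(v)$ be the set of labels $a$ such that $(v,a)$ stores $i$. The quantity $N(i,\chi)=\sum_j|A_i(v_j)|$ has mean at most $sk$. It therefore exceeds a threshold $N_0$ on at most an $sk/N_0$ fraction of the pairs $(i,\chi)$.

Say that $(i,\chi)$ *clashes* if two of the sets $\pi_j(A_i(v_j))$ intersect. For each $i$, label every $v$ by a random element of $A_i(v)$, or arbitrarily if that set is empty. This shows that at most an $N_0^2k^2\delta$ fraction of the pairs clash and have $N(i,\chi)\le N_0$.

If $(i,\chi)$ does not clash, a uniform $u$ gives a miss with probability at least $(1-1/k)^{N(i,\chi)}$. By convexity, the fraction of requests that miss is at least

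$$(1-1/k)^{sk}-sk/N_0-N_0^2k^2\delta.$$

Choosing $k$, then $N_0$, then $\delta$ makes this at least $e^{-s}-\delta'$, for any $\delta'>0$.

For $\alpha=1$, the α-mean is then at most $\rho^{-(e^{-s}-\delta')}$. For $\alpha>1$ and $s=1$, it is at most $(1/e-\delta')^{-1/(\alpha-1)}/\rho$. Both claims follow. ∎

**Proof of Theorem 5(2) and 5(3).** Let $k\ge5$, $\delta=k^{-4}$, $T=k^{k+3}$ and $m=k^{(|\Gamma|-1)T}$. Each $v\in W$ is a node with a unit cache, and the items are the pairs $(v,a)$. For each $\chi$, $t\in[T]$ and $u:\Gamma\to[k]$, create a link $l(\chi,t,u)$ of capacity $m/k^{|\Gamma|-1}$.

For each $\chi$, $j\in[k]$ and $a\in\Sigma$, create $m$ requests of demand 1 for the item $(v_j,a)$. There is one for each sequence $u_1,\dots,u_T$ with $u_t(\pi_j(a))=j$ for all $t$. Its path crosses $l(\chi,1,u_1),\dots,l(\chi,T,u_T)$ and visits $v_j$. It then reaches a server over a link of small capacity $\eta$. Paths have $2T+2$ links.

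Under a labeling $\sigma$, call a request *active* if its item has the form $(v,\sigma(v))$. There are always $N=km|\mathcal K|$ active requests, out of $|\Sigma|N$.

In the Yes case, cache the items of one of the labelings and admit the active requests at rate 1. If $\gamma$ is the common projection for $\chi$, then $l(\chi,t,u)$ carries only requests with $j=u(\gamma)$. It is exactly full. Averaging over the $|\Sigma|$ labelings gives every request the expected rate $1/|\Sigma|$.

In the No case, fix any feasible pair. Set $\sigma(v)=a$ if $v$ stores $(v,a)$, and choose $\sigma(v)$ arbitrarily otherwise. Inactive requests miss, so their rates are at most $\eta$.

Consider a scattered constraint, with projections $\gamma_1,\dots,\gamma_k$. Call $l(\chi,t,u)$ *crowded* if $u(\gamma_j)=j$ for all $j$. The crowded links have total capacity $Tk^{1-k}m=k^4m$.

For a uniform active request of $\chi$, the number of crowded links on its path is binomial with mean $k^4$. By Chebyshev's inequality, this number is below $k^4-k^3$ for at most a $k^{-2}$ fraction of these requests. The remaining ones have total rate at most

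$$\frac{k^4m}{k^4-k^3}=\frac{km}{k-1}.$$

Including the unscattered constraints, the mean rate of all active requests is at most

$$\frac1{k-1}+\frac2{k^2}\le\frac1{k-3}.$$

For fixed $\nu\in(0,1]$ and small enough $\eta$, concavity now gives

$$\sum_r\lambda_r^\nu\le N\big((k-3)^{-\nu}+|\Sigma|\eta^\nu\big)\le N(k-4)^{-\nu}.$$

With $\nu=1-\alpha$, this gives a gap of $k-4$ for Problem (2). With $\nu=1$, it bounds the arithmetic mean of the expected rates of any randomized strategy by $1/(|\Sigma|(k-4))$. Every α-mean is at most the arithmetic mean, so the gap is again $k-4$.

Finally, take the largest $k$ with $2k^{k+3}+2\le L$. Then $k=(1-o(1))\ln L/\ln\ln L$. ∎

**Proof of Theorem 6.** Let $\delta=k^{-3}$, and use the same caches and items as in the preceding proof. For each $(\chi,j,a)$, create one request of demand $k$ for the item $(v_j,a)$.

For each $\chi$ and each tuple $(a_1,\dots,a_k)$ whose projections $\pi_j(a_j)$ are distinct, create a link of capacity $2k-1$. It is shared by the $k$ requests $(\chi,j,a_j)$. Each request crosses its shared links, visits $v_j$, and reaches a server over a private link of capacity 1. With empty caches all rates equal 1, so $G_0=0$.

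In the Yes case, each shared link carries at most one active request. Active requests can get rate $k$ while all others get rate 1. So $G^*\ge k|\mathcal K|\ln k$.

In the No case, inactive requests have utility at most zero. The $k$ active requests of a scattered constraint share a link, so their total utility is at most $k\ln2$. Hence

$$G^*\le k|\mathcal K|\Big(\ln2+\frac{\ln k}k\Big).$$

The ratio of the two bounds is unbounded in $k$. ∎

## Appendix D. Proof of Theorem 8

### D.1. The algorithm

For each $(v,i)$, introduce a flow from $v$ that delivers $f_{rv}\le d_ry_{vi}$ to the source of each request $r$ for $i$. Require this flow to use at most $C_ly_{vi}$ of each link $l$. Require also that the total load on $l$ is at most $C_l$, that $\sum_vf_{rv}\le d_r$, and that $Y$ respects the cache sizes. Every strategy gives a feasible point.

Maximize the α-mean of the numbers $\sum_vf_{rv}$, and decompose the flows into simple paths. Let these paths play the role of the pairs $(r,k)$ in Section 4.3, and serve each clear path along its own links. The proof of Lemma 2 applies with $L=n$. As in Theorem 4, the ratio is $b(n)+2$.

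### D.2. A gadget

For the lower bound, each edge is undirected and has capacity 1 in each direction. The following gadget lets flows of one color pass without interference. In contrast, any set of flows with distinct colors can be charged at a total cost comparable to that of a single flow.

**Lemma 5.** *Let $J\ge2$, and give each of $J$ slots a color. There is a power of two $m=2^{O(J^2)}$, depending only on $J$, and a graph constructible in time $2^{O(J^2)}$. Each slot has $m$ paths in this graph, called lines, each running from an entry to an exit, such that:*

1. *The lines of all slots of any one color are edge-disjoint.*
2. *For every nonempty set $S$ of slots with distinct colors, there are edge lengths of total at most $8m$ under which, for each $j\in S$, every entry of $j$ is at distance at least 1 from every exit of $j$.*

**Proof.** Let $K$ be the least power of two with $K\ge4J3^J$. Start with the grid on $\{0,\dots,4K-1\}^J$. The lines of slot $j$ are the $m=(4K)^{J-1}$ grid lines in direction $j$.

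Let $\mathcal U$ consist of the nonzero vectors $u\in\{0,\pm1\}^J$ whose support has distinct colors and whose first nonzero entry is $+1$. A point $x$ *lies on* $u$ if $\langle u,x\rangle\equiv0\pmod K$.

If $x$ lies on exactly one $u\in\mathcal U$, say that $u$ *owns* $x$, and replace $x$ by a new edge $x^-x^+$. Attach a grid edge $xx'$ to $x^-$ if $\langle u,x'-x\rangle=-1$, and to $x^+$ otherwise. A line follows its grid edges, using new edges where needed. Its entry and exit are its ends above $x_j=0$ and $x_j=4K-1$.

A new edge owned by $u$ is used by at most one line from each slot in the support of $u$, and by no other line. These slots have distinct colors, which proves (1).

For $u\in\mathcal U$, define $F_u=\lfloor\langle u,x\rangle/K\rfloor$ on the vertices above $x$. The one exception is that $F_u(x^-)$ is smaller by 1 when $u$ owns $x$. Then $F_u-\langle u,x\rangle/K\in[-1,0]$ everywhere.

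The function $F_u$ changes by at most 1 across an edge. It changes only on two kinds of edges:

- New edges owned by $u$. There are at most $(4K)^J/K=4m$ of these.
- Grid edges at a point that lies on both $u$ and another $u'\in\mathcal U$. The vectors $u,u'$ have a $2\times2$ minor equal to $\pm1$ or $\pm2$, so at most a $2/K^2$ fraction of the points lie on both. There are thus at most $2J\cdot3^J\cdot8m/K\le4m$ such edges.

Given $S$, let $u$ be uniform among the vectors of $\mathcal U$ with support $S$. Define the length of an edge as the expected absolute change of $F_u$ across it. The total length is at most $8m$.

For $j\in S$, the function $\mathbb E[u_jF_u]$ is 1-Lipschitz for these lengths. Since $\mathbb E[u_j\langle u,x\rangle]=x_j$, its value at any exit of $j$ exceeds its value at any entry by at least $(4K-1)/K-1\ge1$. This proves (2). ∎

### D.3. The network

Let $k$ be large. Apply Lemma 4 with $\delta=k^{-2}$, and put $J=k|\Sigma|$. Take $m$ from Lemma 5.

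By [21], there is an explicit $2m$-regular graph $\Phi$ on $D=2(2m)^{2J+1}$ vertices with girth greater than $J$. Orient it so that every in-degree and out-degree is $m$. Put

$$\Lambda=Dm,\qquad B=2J^3D|W|/k,\qquad N=B^{4J^2}.$$

**Caches and gadgets.** Create $n_c=|W|N$ unit caches $(v,x)$, for $v\in W$ and $x\in[N]$. Cache $(v,x)$ *owns* the items $(v,x,a)$, $a\in\Sigma$, although it may store any item. Each item has one request, of demand $\Lambda$, at a private sink node.

Draw $n_g=2JDn_c/k$ gadgets independently. For each, choose a uniform $w\in W'$. For each of its $J$ slots, independently choose a uniform neighbor $v$ of $w$, a uniform $x$ and a uniform $a$. Assign the slot to the item $(v,x,a)$ and give it the color $\pi_{vw}(a)$.

**Removing short cycles.** Let $I$ be the bipartite multigraph that joins each gadget to the owner of the item in each of its slots. Delete every gadget on a cycle of $I$ with at most $2J^2$ gadgets. Delete every cache adjacent to such a gadget, and every cache that owns an item with fewer than $JD$ slots. Delete the items and requests of deleted caches.

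A cycle with $j$ gadgets requires $j$ coincidences among independent indices in $[N]$. The expected number of such cycles is therefore at most $(n_gJ^2/N)^j=B^j$. By the choice of $N$, they cause at most $n_c/100$ cache deletions in expectation.

The number of slots of an item has mean $2JD$ and variance at most $2J^2D$. It is below $JD$ with probability at most $2/D$. So with probability at least $0.9$, the number $n'$ of surviving caches is at least $n_c/2$. From now on, $I$ denotes the graph after deletion.

**Wiring.** Each surviving item selects $JD$ of its slots and indexes them by $V(\Phi)\times[J]$. The second coordinate is the *layer*.

- For each arc $yy'$ of $\Phi$ and each $t<J$, a *connector* joins an exit of slot $(y,t)$ to an entry of slot $(y',t+1)$. Each line end is used once.
- *Terminal edges* join the item's owner to all its entries in layer 1, and all its exits in layer $J$ to its sink.

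Connectors and terminal edges are the *outer edges* of the item. Finally, one server stores all items and is joined to every cache by an edge.

**The Yes case.** For one of the labelings $\sigma$, let $(v,x)$ store $(v,x,\sigma(v))$. In each gadget, the slots of stored items have a single color. By Lemma 5(1), all $n'$ stored items can be delivered at rate $\Lambda$. Averaging over the labelings gives every request the expected rate $\Lambda/|\Sigma|$.

### D.4. The No case

Given a labeling of the $n_c$ caches by $\Sigma$, call an item $(v,x,a)$ and its slots *active* if $(v,x)$ has label $a$. An active slot is *in conflict* if another active slot of its gadget has the same color.

Two given slots are both active with probability $|\Sigma|^{-2}$. Conditioned on this, they have the same color with probability at most $\delta$. To see this, apply Lemma 4 to the labeling of $W$ obtained from one random copy of each $v$; the case $v=v'$ already counts as agreement there. A gadget thus has at most $J^2\delta/|\Sigma|^2=1$ slots in conflict in expectation.

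By Hoeffding's inequality, the total exceeds $2n_g$ with probability at most $\exp(-2n_g/J^2)$. Since $D\ge2^J$, a union bound over the $|\Sigma|^{n_c}$ labelings applies. With probability at least $0.9$, every labeling has at most $2n_g$ slots in conflict. Assume that this holds and that $n'\ge n_c/2$.

Fix any placement. A cache that stores one of its own items receives the corresponding label, and all other caches receive arbitrary labels. Assign edge lengths as the sum of the following contributions.

1. Connectors have length $1/J$, terminal edges have length 1, and server edges have length $J$. The total is at most $3\Lambda|\Sigma|n_c+Jn_c\le4J\Lambda n_c/k$.
2. In each gadget, apply Lemma 5(2) to the set of active slots that are not in conflict, and separately to each slot in conflict. The total is at most $24mn_g=48J\Lambda n_c/k$.
3. Suppose that a cache $c$ stores an item owned by $c'\ne c$, and that $I$ has a path from $c$ to $c'$ with fewer than $J^2$ gadgets. This path is unique, by the girth of $I$. Give length $J$ to the at most $2Jm$ outer edges at its first gadget. The total is at most $2J^2mn_c\le J\Lambda n_c/k$.

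The total length is at most $53J\Lambda n_c/k$.

**Claim.** *Every path from a node that stores an item $i$ to the sink of $i$ has length at least $J$.*

**Proof.** Suppose that a simple path $P$ is shorter. It avoids the server and has fewer than $J^2$ outer edges. Replace each visit to a gadget by that gadget's node in $I$, and each outer edge by the owner of its item. This turns $P$ into a walk in $I$ with fewer than $J^2$ gadgets.

If $P$ starts at a cache that does not own $i$, this walk contains the unique path in rule 3. Then $P$ uses an edge of length at least $J$, a contradiction. So $P$ starts at the owner $c$ of $i$, and $i$ is active.

Call the gadgets containing the selected slots of $i$ its *home gadgets*. They are distinct, and each has exactly one slot belonging to $c$, because $I$ has no parallel edges.

Define a potential $\Psi$ to be 0 at $c$ and $J$ at the sink of $i$. On a home gadget in layer $t$, let

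$$\Psi=t-1+\min\{1,\ \text{distance within the gadget from the entries of the slot of }i\}.$$

By rule 2, $\Psi=t-1$ at these entries and $\Psi=t$ at the corresponding exits.

Cut $P$ at every vertex where $\Psi$ is defined. We show that across each piece, $\Psi$ changes by at most the length of the piece. This is clear for an edge inside a home gadget. Across an outer edge of $i$, the potential does not change. Every other piece is an *excursion* that starts and ends with outer edges of other items. It cannot end at the sink, whose edges all belong to $i$.

An excursion starts and ends in the same home gadget. Otherwise, one of its ends lies in a home gadget $g$, and the other is $c$ or lies in a different home gadget. Its edge at $g$ has an owner $c''\ne c$. The excursion then gives a walk in $I$ from $c''$ to $c$ that avoids $g$. Together with $g$, this produces a cycle with at most $J^2+1$ gadgets, which is impossible.

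Hence $\Psi$ changes by at most 1 across an excursion, and it remains to show that its length is at least 1. This is immediate if it contains a terminal edge. If it does not, its connectors form a closed trail in the multigraph of gadgets and connectors, and so contain a cycle. There are two cases.

- If all connectors of this cycle belong to one item, the cycle projects to a closed non-backtracking walk in $\Phi$. It has more than $J$ connectors.
- Otherwise, two consecutive connectors at some gadget $g$ belong to different items, and hence to different owners. The rest of the cycle joins these owners in $I$ while avoiding $g$. By the girth of $I$, the cycle has more than $2J^2$ connectors.

In both cases the excursion has length at least 1. Since $\Psi$ rises from 0 to $J$ along $P$, the path has length at least $J$, a contradiction. ∎

Each edge carries at most 2 units in total. By the claim, the total rate under any placement and routing is at most

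$$\frac2J\cdot\frac{53J\Lambda n_c}k\le\frac{212\,\Lambda n'}k.$$

There are $|\Sigma|n'$ requests. So every strategy has α-mean at most $212\Lambda/(k|\Sigma|)$, compared with at least $\Lambda/|\Sigma|$ in the Yes case. The gap is $k/212$, and the reduction succeeds with probability at least $0.8$.

Finally, take $k=\lceil\log n_0\rceil$. Then $J=k^{O(1)}$, $\log D=O(J^3)$ and $\log|W|=O(k\log k)$. Hence

$$\log n=O\big(J^5+J^2\log|W|\big)=k^{O(1)}.$$

The reduction runs in time $2^{\mathrm{polylog}(n_0)}$, and the gap exceeds $(\log n)^c$ for an absolute constant $c>0$. ∎
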